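\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,titlesec}
\titleformat{\subsubsection}[runin]{\normalfont\normalsize\bfseries}{}{0pt}{}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fct}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hyp}{\mathcal{H}}
\newcommand{\VC}{\operatorname{VC}}
\newcommand{\Ld}{\operatorname{L}}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Age}{\operatorname{Age}}
\newcommand{\Iso}{\mathbf{Iso}}
\newcommand{\eps}{\varepsilon}

\title{On learning rates and implicit representations of graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

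\begin{document}
\maketitle

\begin{abstract}
Cipriani, Delle Rose, San Mauro and Sold\`a proposed to grade a countable graph by its \emph{learning rate}: the growth in $k$ of the VC or Littlestone dimension of the copies obtained by moving $k$ vertices. We turn learners for the copies of a graph into adjacency labeling schemes, and obtain the sharp bound that replaces the false implicit graph conjecture. Every hereditary class with $2^{h(n)}$ graphs on $n$ vertices has labels of $O(h(\sqrt n)+\log n)$ bits, and this is optimal up to a constant factor from factorial speed upwards. The worst case for factorial classes is thus $\Theta(\sqrt n\log n)$, which closes the gap between the bounds $n^{1/2-\delta}$ of Hatami and Hatami and $n^{1-\eps}$ of Alon. For structures of arity $r$, the same holds with $n^{1-1/r}$ in place of $\sqrt n$. If the PAC learning rate is linear, as it is for semialgebraic graphs, then $O(n^{1/2-\delta})$ bits suffice for some $\delta>0$, and no single $\delta$ works for all such graphs. We also determine which functions $f$ with $f(k)/k$ nondecreasing are PAC learning rates.
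\end{abstract}

\tableofcontents

\section{Introduction}
How much must one be told about a graph in order to know its edges? Cipriani, Delle Rose, San Mauro and Sold\`a \cite{CDSS} made this a problem of statistical learning. Given a graph $G$ on $\N$, they take as hypothesis class the family $\Iso_k(G)$ of copies of $G$ obtained by permuting at most $k$ vertices. They sort all graphs into four classes, according to whether the dimensions $\VC(\Iso_k(G))$ and $\Ld(\Iso_k(G))$ are bounded, finite or infinite. They then suggest that the growth of these dimensions in $k$ should give a finer measure of the complexity of the presentations of $G$. We call these two functions the \emph{PAC rate} and the \emph{online rate} of $G$.

We show that learning rates control a classical measure of that complexity. An \emph{implicit representation} of a class $\cC$ of finite graphs gives each vertex of each member a binary label, so that adjacency can be decided from two labels alone. Let $\lab_\cC(n)$ be the label length needed for the members with $n$ vertices, and let $2^{h_\cC(n)}$ be the number of members with vertex set $\{1,\dots,n\}$. The basic problem on implicit representations is to determine how large $\lab_\cC$ can be in terms of $h_\cC$, when $\cC$ is hereditary. We solve this problem up to a constant factor.

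\subsubsection*{Related work and motivations}
Counting gives $\lab_\cC(n)\ge h_\cC(n)/n$. Hence labels of length $O(\log n)$ can exist only if $\cC$ is \emph{factorial}, meaning that $h_\cC(n)=O(n\log n)$. The converse for hereditary classes, asked by Kannan, Naor and Rudich \cite{KNR}, became known as the \emph{implicit graph conjecture} \cite{Spinrad}. Hatami and Hatami \cite{HH} refuted it: for each $\delta>0$, some factorial hereditary class needs $\Omega(n^{1/2-\delta})$ bits. Alon \cite{Alon} proved that every hereditary class with $h_\cC(n)=o(n^2)$ has labels of $O(n^{1-\eps})$ bits, where $\eps>0$ depends on the class and may be arbitrarily small. These papers left open whether $1/2$ is the right exponent for factorial classes, and we know of no later improvement of either bound.

More is known under extra hypotheses. The counting bound is asymptotically exact when $h_\cC(n)=\Theta(n^2)$ \cite{BEGS}, and it is exact up to a logarithm for classes closed under subgraphs \cite{BDSZZ}. Classes with at most $n!\,2^{O(n)}$ members on $n$ vertices have polylogarithmic labels \cite{BDSZ}. For semialgebraic graphs in $\mathbb R^d$, Cardinal and Sharir \cite{CS} obtain $O(n^{1-2/(d+1)+\eps})$ bits, an exponent that still tends to $1$ with $d$.

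\subsubsection*{Our results}
The results on labels are collected in Table~\ref{tab:landscape}. We prove the following.
\begin{itemize}
\item Our main result, Theorem~\ref{thm:upper}, is that every hereditary class of relational structures of arity at most $r$, where $r\ge2$, satisfies
\[
\lab_\cC(n)=O\bigl(h_\cC(\lceil n^{1-1/r}\rceil)+\log n\bigr).
\]
In particular, every factorial hereditary class of graphs has labels of $O(\sqrt n\log n)$ bits.
\item Theorem~\ref{thm:lower} gives matching lower bounds, in every arity and from factorial speed upwards. For factorial classes of graphs it raises the bound of \cite{HH} to $\Omega(\sqrt n\log n)$.
\item Theorem~\ref{thm:linear} shows that a linear PAC rate forces labels of $O(n^{1/2-\delta})$ bits for some $\delta>0$. This applies to semialgebraic graphs in every dimension (Corollary~\ref{cor:semi}). Theorem~\ref{thm:linearlower} shows that our $\delta$ is optimal up to a constant factor.
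\item Theorem~\ref{thm:age} computes both rates of a graph from its finite induced subgraphs. Theorem~\ref{thm:rates} characterizes, by a single inequality, the PAC rates among the functions $f$ with $f(k)/k$ nondecreasing.
\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Hereditary classes of & Worst-case label length\\
\hline
graphs whose $k$-vertex members have VC dimension $\le Ck$ & $n^{1/2-\Theta(1/C)}$, for large $C$\\
graphs with $h_\cC(n)=O(n\log n)$ & $\Theta(\sqrt n\log n)$\\
graphs with $h_\cC(n)=O(n^\gamma)$, $1<\gamma\le2$ & $\Theta(n^{\gamma/2})$\\
$r$-ary structures with $h_\cC(n)=O(n\log n)$ & $\Theta(n^{1-1/r}\log n)$\\
\hline
\end{tabular}
\caption{Implicit representations of hereditary classes.}
\label{tab:landscape}
\end{table}

Here is the idea behind the main result, for graphs. An online learner pays $h_\cC(m)$ bits of logarithmic loss to predict all pairs among $m$ random vertices, so a typical pair costs about $h_\cC(m)/m^2$. We can therefore fix a base of about $m$ vertices from which the other pairs are predicted at that average cost. Each vertex stores the graph it spans with the base, and corrects the predictions for its own $n$ pairs. The two expenses balance at $m=\sqrt n$.

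Several ingredients are borrowed. Both lower bounds use the counting argument of \cite{HH}. The class in Theorem~\ref{thm:linearlower} is essentially theirs, and what we add is the bound on its learning rate. Classes defined by local sparsity appear in \cite{BBW,BDSZZ}. Lemma~\ref{lem:predict} adapts the standard mixture forecaster \cite{CBL}, and we fix shared randomness as in \cite{Newman}. The passage from weak to exact prediction by minimax and majority vote follows \cite{MY}.

\subsubsection*{Structure of the paper}
Section~\ref{sec:pre} fixes notation and lists the facts we quote. Section~\ref{sec:rates} studies learning rates. Section~\ref{sec:speed} contains the main result and its matching lower bound, and Section~\ref{sec:linear} treats linear rates. The proofs of the theorems in these last two sections are independent of Section~\ref{sec:rates}.

\section{Preliminaries}\label{sec:pre}
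\subsection{Graph theoretical notation}
We write $[n]=\{1,\dots,n\}$ and $\binom N{\le d}=\sum_{i\le d}\binom Ni$. Logarithms are in base $2$. Graphs are simple, and are identified with Boolean functions on unordered pairs. For a graph $G$ on $\N$, the family $\Iso_k(G)$ consists of the graphs $\{u,v\}\mapsto G(\pi u,\pi v)$, where $\pi$ is a permutation moving at most $k$ points.

A class $\cC$ of finite structures in a finite relational signature is \emph{hereditary} if it is closed under isomorphisms and induced substructures. The set $\cC_n$ of its members with domain $[n]$ is assumed nonempty. We call $|\cC_n|$ the \emph{speed} and $h_\cC(n)=\log|\cC_n|$ the \emph{entropy}. For a tuple $\bar w$ of $k$ distinct elements of a structure $A$, we let $A[\bar w]$ be the structure that $A$ induces on $[k]$ through $i\mapsto w_i$. The \emph{age} $\Age(G)$ is the class of finite structures that embed in $G$. A hereditary class closed under disjoint unions is the age of the disjoint union of its members.

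\begin{dfn}
We let $\lab_\cC(n)$ be the least $L$ such that all members of $\cC_n$ embed, as induced substructures, in a single structure with domain $\{0,1\}^L$.
\end{dfn}

Equivalently, the elements of each member receive distinct $L$-bit labels, and a fixed \emph{decoder} decides each relation from the labels of its arguments. The decoder may depend on $\cC$ and $n$, and it need not be efficient. At most $2^{Ln}$ structures on $[n]$ embed in a given structure on $\{0,1\}^L$.

We use the Chernoff bound in the following form. If $X$ is binomial with mean at most $\mu$, then
\begin{equation}\label{eq:chernoff}
\Pr[X\ge x]\le(e\mu/x)^x\qquad(x>0).
\end{equation}

\subsection{Statistical learning of graphs}
A class $\Hyp$ of Boolean functions \emph{shatters} a finite set $F$ if its restriction $\Hyp|_F$ contains every function on $F$. The \emph{VC dimension} $\VC(\Hyp)$ is the supremum of the sizes of shattered sets. The \emph{Littlestone dimension} $\Ld(\Hyp)$ is the best mistake bound of a deterministic online learner for $\Hyp$.

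\begin{fct}[see \cite{SSBD}]\label{fct:basic}
We have $\VC(\Hyp)\le\Ld(\Hyp)\le\log|\Hyp|$. If $\VC(\Hyp)\le d$ and $|F|=N$, then $\Hyp|_F$ has at most $\binom N{\le d}$ members. This number is at most $(N+1)^d$, and at most $(eN/d)^d$ when $1\le d\le N$.
\end{fct}

\begin{fct}[one-inclusion predictor \cite{HLW}]\label{fct:loo}
For every $\Hyp$ there is a function $\mathsf P$, which maps a finite set of labeled examples and a further point to a bit, with the following property. For every finite $F$ and every $H\in\Hyp$, at most $\VC(\Hyp|_F)$ points $x\in F$ satisfy $\mathsf P(H|_{F\smallsetminus\{x\}},x)\ne H(x)$.
\end{fct}

Following \cite{CDSS}, a graph on $\N$ is \emph{weakly PAC} (\emph{weakly online}) \emph{learnable} if its PAC (online) rate takes only finite values. It is \emph{automorphically trivial} if all permutations that fix some finite set pointwise are automorphisms.

\begin{fct}[{\cite[Sections 3--5]{CDSS}}]\label{fct:source}
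Let $G$ be a graph on $\N$.
\begin{enumerate}
\item $G$ is weakly PAC (online) learnable if and only if its family of neighborhoods has finite VC (Littlestone) dimension. Both hold if some complete bipartite graph is not a subgraph of $G$.
\item If $G$ is automorphically trivial, both rates are bounded. Otherwise $\VC(\Age(G)_k)\ge\lfloor k/4\rfloor$.
\end{enumerate}
\end{fct}

\section{Learning rates of countable graphs}\label{sec:rates}
\subsection{Learning rates depend only on the age}
The members of $\Iso_k(G)$ live on infinitely many pairs, and the learner does not know which vertices were moved. We first show that this costs only a constant factor. In this section, implied constants may depend on $G$.

\begin{thm}\label{thm:age}
Suppose that $G$ is not automorphically trivial, and let $\cC=\Age(G)$. If $G$ is weakly PAC learnable, then $\VC(\Iso_k(G))=\Theta(\VC(\cC_k))$. If $G$ is weakly online learnable, then $\Ld(\Iso_k(G))=\Theta(\Ld(\cC_k))$.
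\end{thm}
\begin{proof}
Both dimensions of $\cC_k$ are nondecreasing in $k$, and they are $\Omega(k)$ by Fact~\ref{fct:source}. They are subadditive over covers of the domain, and the pairs of $[ak]$ are covered by $O(a^2)$ sets of size $k$. So replacing $k$ by a constant multiple changes them by at most a constant factor. The lower bounds now follow, because every injection $[k]\to\N$ extends to a permutation moving at most $2k$ points.

\emph{PAC rate.} Let the neighborhoods have VC dimension $d$, and let $\Iso_k(G)$ shatter $F$. Some copy differs from $G$ on all of $F$, so some set $U$ of $k$ vertices meets every pair in $F$. Put $D=\VC(\cC_{2k})$. Any $2k$ vertices span at most $D$ pairs of $F$. Hence at most $D$ pairs lie inside $U$, and any $k$ vertices outside $U$ meet at most $D$ pairs.

Let $F'$ be the set of pairs in $F$ with exactly one end in $U$. Write $|F'|=xk$ and assume $x\ge1$. The restriction to $F'$ of the copy given by $\pi$ is determined by three things:
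\begin{itemize}
\item the set of moved ends outside $U$, with at most $(ex)^k$ choices;
\item the values on the pairs that meet this set, with at most $2^D$ choices;
\item for each $u\in U$, the trace of the neighborhood of $\pi u$ on the $F'$-neighbors of $u$. By Fact~\ref{fct:basic} and the AM--GM inequality, there are at most $(x+1)^{dk}$ choices in all.
\end{itemize}
Thus $x\le\log(ex)+D/k+d\log(x+1)$, which gives $|F|\le D+xk=O(k+D)$.

\emph{Online rate.} Let the neighborhoods have Littlestone dimension $d$. Put $\Delta=2(d+1)$ and $K=(\Delta+4)k$. The learner keeps a set $U$ of suspects, initially empty. For each suspect $u$ it runs an optimal learner $R_u$ for the family of neighborhoods. It treats a pair $\{u,v\}$ as follows.
\begin{enumerate}
\item If $u,v\notin U$, it predicts $G(u,v)$. After a mistake it adds both vertices to $U$.
\item If $u\in U$ and $v\notin U$, it follows the prediction of $R_u$ on $v$. After a mistake, and only then, it gives the example to $R_u$ and charges $v$. A vertex charged $\Delta$ times joins $U$. After every $d+1$ mistakes, $R_u$ is restarted.
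\item If $u,v\in U$, it follows an optimal learner for $\cC_K$, with the suspects numbered in order of arrival.
\end{enumerate}
Each mistake of type 1 puts a new moved vertex in $U$, so there are at most $k$ of them. Let $M$ count the mistakes of type 2. The $d+1$ examples that cause a restart of $R_u$ are inconsistent with the neighborhood of $\pi u$, so one of them charged a moved vertex. Hence there are at most $k\Delta$ restarts, and at all times
\[
M\le(d+1)(k\Delta+|U|),\qquad |U|\le2k+M/\Delta.
\]
These inequalities give $M\le\Delta(\Delta+2)k$ and $|U|\le K$. Rule 3 is therefore well defined, and its examples are consistent with a member of $\cC_K$. The total number of mistakes is $O(k)+\Ld(\cC_K)$.
\end{proof}

\subsection{A characterization of PAC rates}
The growth of a rate is limited by the following local form of the K\H{o}v\'ari--S\'os--Tur\'an theorem.

\begin{lem}\label{lem:kst}
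Let $1\le t\le m\le n$ be integers, and let $F$ be a graph on $n$ vertices in which every set of at most $2m$ vertices spans fewer than $tm/2$ edges. Then $F$ has at most $5tm(n/m)^{2-1/t}$ edges.
\end{lem}
\begin{proof}
Put $\lambda=n/m$, and let $T$ consist of $m$ vertices of largest degree. Covering the vertices by at most $2\lambda$ sets of size $m$, we see that the degrees in $T$ sum to at most $2tn$. So each $u\notin T$ has degree $d_u\le2t\lambda$. Let $a=\lfloor m/t\rfloor$ and $x_u=a\max(d_u-t,0)/n$. Then $x_u\le2$ for $u\notin T$.

Draw $t$ groups of $a$ independent uniform vertices, and let $A$ be their union. Whatever the earlier groups are, each group supplies a neighbor of $u$ different from any $t-1$ given ones with probability at least $1-e^{-x_u}\ge x_u/3$. So $u$ has at least $t$ neighbors in $A$ with probability at least $(x_u/3)^t$. By hypothesis, fewer than $m$ vertices have $t$ neighbors in $A$. Hence $\sum_{u\notin T}(x_u/3)^t\le m$, and H\"older's inequality gives $\sum_{u\notin T}x_u\le3n\lambda^{-1/t}$. Since $n/a\le2t\lambda$, the sum of all degrees is at most $2tn+tn+6tn\lambda^{1-1/t}\le9tm\lambda^{2-1/t}$.
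\end{proof}

\begin{thm}\label{thm:rates}
Suppose that $f(1)\ge1$ and that $f(k)/k$ is nondecreasing. The following are equivalent.
\begin{enumerate}
\item Some graph has PAC rate $\Theta(f)$.
\item Some graph has both PAC rate and online rate $\Theta(f)$.
\item For some $C\ge1$ and all $1\le m\le n$, we have $f(n)\le Cf(m)\,(n/m)^{2-m/(Cf(m))}$.
\end{enumerate}
\end{thm}
\begin{proof}
Clearly (2) implies (1). Assume (1), and let $\cC$ be the age of the graph. By Fact~\ref{fct:source} and Theorem~\ref{thm:age}, the function $v(k)=\VC(\cC_k)$ is $\Theta(f(k))$. If the neighborhoods have VC dimension $d$, then a shattered set of pairs contains no $K_{d+1,2^{d+1}}$, so $v(k)=o(k^2)$ by \cite{KST}. Hence $t=\lfloor2v(2m)/m\rfloor+1$ is at most $m$ for all $m$ from some $m_0$ on. Also $t=O(f(m)/m)$, since $v(2m)=O(v(m))$. Applying Lemma~\ref{lem:kst} to a largest set shattered by $\cC_n$ gives (3) for $m\ge m_0$. The smaller values of $m$ follow from the case $m=m_0$ by enlarging $C$.

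Assume (3), so that $f(n)=o(n^2)$. Let $\cC$ be the class of graphs in which, for every $k$, any $k$ vertices span at most $Cf(k)$ edges. It is closed under subgraphs, and under disjoint unions because $f$ is superadditive. So it is the age of a graph $G$. This graph is not automorphically trivial, and it is weakly online learnable by Fact~\ref{fct:source}. Predicting a non-edge on every new pair shows that $\Ld(\cC_k)\le Cf(k)$.

For the lower bound, take $n$ large and consider the random graph $G(n,p)$ with $p=f(n)/(100Cn^2)$. By \eqref{eq:chernoff} and (3), a given $m$-set spans at least $Cf(m)$ edges with probability at most $(e/200)^m(m/n)^m$. There are at most $(en/m)^m$ such sets, and $\sum_{m\ge1}(e^2/200)^m<1/2$. So some member of $\cC_n$ has $\Omega(f(n))$ edges, and its edge set is shattered by $\cC_n$. Theorem~\ref{thm:age} now gives (2).
\end{proof}

For example, $k\log\log k$ and all powers $k^\gamma$ with $1\le\gamma<2$ occur as rates.

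\section{Optimal labels at every speed}\label{sec:speed}
Fix a finite relational signature whose arities are at most $r$, where $r\ge2$.

\subsection{Labels from online prediction}
An \emph{atom} over $[k]$ is a relation symbol applied to a tuple from $[k]$. It \emph{covers} a set $I\subseteq[k]$ if every element of $I$ occurs in the tuple.

\begin{lem}\label{lem:predict}
Let $\cD$ be a nonempty set of structures on $[k]$. For each $I\subseteq[k]$ there is a randomized procedure that is given the values of the atoms not covering $I$ and guesses the values of the others, with the following property. If $2^{-\loss_I(B)}$ is the probability that all its guesses on $B$ are right, then
\[
\sum_{I\subseteq[k]}\loss_I(B)\le2^r\log|\cD|\qquad\text{for every }B\in\cD.
\]
\end{lem}
\begin{proof}
Order the atoms. Among the members of $\cD$ that agree with $B$ on all atoms before $\alpha$, let $p_\alpha(B)$ be the fraction that also agree with $B$ on $\alpha$. The product $\prod_\alpha p_\alpha(B)$ telescopes to $1/|\cD|$.

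The procedure goes through the atoms in order. At an atom covering $I$, it copies the value from a uniformly random member of $\cD$ that is consistent with all earlier values, given or guessed. If there is no such member, it guesses arbitrarily. Then $\loss_I(B)$ is the sum of $-\log p_\alpha(B)$ over the atoms $\alpha$ that cover $I$. Each atom covers at most $2^r$ sets.
\end{proof}

\begin{thm}\label{thm:upper}
For every hereditary class $\cC$ and every $n\ge2$,
\[
\lab_\cC(n)\le c\,\bigl(h_\cC(\lceil n^{1-1/r}\rceil)+\log n\bigr),
\]
where $c$ depends only on the signature.
\end{thm}
\begin{proof}
We may assume that $n$ is large in terms of the signature. Put $m=\lceil n^{1-1/r}\rceil$ and $H=h_\cC(m)$. For $k\le m$, let $\cD_k$ be the set of all $A[\bar w]$ with $A\in\cC_n$ and $\bar w$ of length $k$. Each such tuple extends to one of length $m$, so $|\cD_k|\le2^H$. Fix the procedures of Lemma~\ref{lem:predict} for every $\cD_k$.

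\smallskip
\emph{Step 1: choosing bases.} Fix $A\in\cC_n$. We remove its elements in rounds $i=0,1,\dots$, while building a growing tuple called the \emph{base}. Round $i$ starts with a set $V_i$ of remaining elements, where $V_0=[n]$ and $|V_i|\le2^{-i}n$. We write $S_i$ for the base at the end of round $i$, and $S_{-1}$ for the empty tuple.

If $|V_i|\le m/4$, we append all of $V_i$ to the base and stop. Otherwise we shall append $m_i=\lfloor2^{-i/2}m/8\rfloor$ elements. The base thus always has length less than $0.7m\le m-r$.

Suppose that $N=|V_i|>m/4$. Then $2^i<4n/m\le4m$, so $2^{-i/2}m/8\ge\sqrt m/16$ is large and $m_i\ge2^{-i/2}m/16$. We get $N\ge m_i+r$ and
\begin{equation}\label{eq:balance}
N^{r-1}/m_i^r\le16^r\,2^{ir/2-i(r-1)}\,n^{r-1}/m^r\le16^r.
\end{equation}

Fix $j$ with $2\le j\le r$. Let $\bar w$ consist of $S_{i-1}$ followed by a uniformly random tuple of $m_i+j$ distinct elements of $V_i$. By Lemma~\ref{lem:predict}, some set $I_j$ of $j$ among the last $m_i+j$ positions satisfies
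\[
\E\,\loss_{I_j}(A[\bar w])\le2^rH\Big/\binom{m_i+j}{j}\le2^rr!\,H/m_i^j.
\]
Now let $\bar t$ and $\bar u$ be disjoint tuples of $m_i$ and $j$ distinct elements of $V_i$. Form $\bar w$ by putting $S_{i-1}$ first, $\bar u$ in the positions $I_j$, and $\bar t$ in the other positions. Call $\loss_{I_j}(A[\bar w])$ the \emph{cost} of $\bar u$ over $\bar t$. If $\bar t$ and $\bar u$ are uniformly random, then $\bar w$ has the distribution above. So for some $\bar t$ the total cost of all tuples $\bar u$, of all lengths $2\le j\le r$, is at most
\[
\sum_{j=2}^r2^rr!\,H\,(N/m_i)^j\le c_rHN,\qquad\text{where }c_r=r\cdot r!\cdot32^r,
\]
by \eqref{eq:balance}. We append this $\bar t$ to the base.

The \emph{load} of $u\in V_i\smallsetminus\bar t$ is the total cost of the tuples containing $u$. Call $u$ \emph{light} if its load is at most $T=2rc_rH$. The loads sum to at most $rc_rHN$, so at most $N/2$ elements of $V_i\smallsetminus\bar t$ are not light. These form $V_{i+1}$.

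In the end, every element $u$ has left in some round $\rho(u)$, either as a base element or as a light element.

\smallskip
\emph{Step 2: fixing the guesses.} A \emph{question} consists of a tuple $\bar u$ of at most $r$ elements of $[n]$, an integer $k\le m$, a set $I\subseteq[k]$, and values for the atoms over $[k]$ that do not cover $I$. Let $Z=\lceil2^Tn^{r+1}\rceil$. For every \emph{seed} $z\in[Z]$ and every question, run the procedure for $\cD_k$ and $I$ with independent randomness, and record its guesses in a table.

Each tuple counted in the load of a light element $u$ gives a question about $A$, and different tuples give different questions. A given seed therefore answers all of them correctly with probability at least $2^{-T}$. The probability that no seed does is at most $e^{-n^{r+1}}$. There are only $n2^{O(n^r)}$ pairs $(A,u)$, and Step 1 did not depend on the table. So we can fix one table in which every light element of every $A\in\cC_n$ has a correct seed. This table is part of the decoder.

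\smallskip
\emph{Step 3: labels and decoding.} The label of $u$ contains the number $u$, the round $i=\rho(u)$, the length of $S_i$, and a bit saying whether $u$ is light. A base element also stores its position in the base and the structure $A[S_i]$. A light element also stores $A[S_iu]$, the sets $I_2,\dots,I_r$ of its round, and a correct seed. Structures are stored by their indices in $\cD_k$. The length of a label is at most $H+T+O(\log n)$.

Let $X$ be a nonempty set of at most $r$ elements, and let $i=\min_{x\in X}\rho(x)$. We claim that the labels of the elements of $X$ determine the structure induced on $S_i\cup X$, with the elements of $S_i$ identified by their positions. The theorem follows from this claim.

For $|X|=1$ the structure is stored in the label. Let $|X|\ge2$. By induction, and because $S_i$ is an initial segment of every later base, we know the structure on $S_i\cup(X\smallsetminus\{x\})$ for each $x\in X$. If some $x\in X$ lies in $S_i$, we are done. Otherwise $X\subseteq V_i\smallsetminus S_i$, and $X$ contains a light element $u$ of round $i$. List $X$ in increasing order as $\bar u$, and form $\bar w$ as in Step 1, using the set $I_{|X|}$ stored by $u$. An atom that does not cover $I_{|X|}$ omits an element of $X$, so its value in $A[\bar w]$ is known. The decoder can thus write down the question belonging to $\bar u$, and the seed of $u$ supplies the remaining values.
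\end{proof}

For countable graphs, the theorem has the following form.

\begin{cor}\label{cor:rate}
Let $G$ be weakly PAC learnable and not automorphically trivial, and let $v_G$ be its PAC rate. Then $\lab_{\Age(G)}(n)$ is $\Omega(v_G(n)/n)$ and $O(v_G(\lceil\sqrt n\rceil)\log n)$.
\end{cor}
\begin{proof}
Let $\cC=\Age(G)$. Fact~\ref{fct:basic} gives $\VC(\cC_k)\le h_\cC(k)\le2\VC(\cC_k)\log k$. Combine this with the counting bound and Theorems~\ref{thm:age} and~\ref{thm:upper}.
\end{proof}

\subsection{A matching lower bound}
\begin{dfn}
A positive function $f$ is \emph{$r$-admissible} if it is nondecreasing, $f(k)/k^r$ is nonincreasing, $f(k)=\Omega(k\log k)$, and $f(k)=O(k^{r-\eps})$ for some $\eps>0$.
\end{dfn}

These conditions are the ones that entropies satisfy. By \cite{SZ,BT,ABBM}, the entropy of the age of a graph is $O(k)$, or $\Theta(k^2)$, or within a constant factor of a $2$-admissible function. For entropy $\Theta(k^r)$, Theorem~\ref{thm:upper} already matches the counting bound.

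As in \cite{HH}, we defeat every decoder with a small family of random structures. We draw the whole family from the subhypergraphs of one fixed host, which keeps the number of small substructures low.

\begin{thm}\label{thm:lower}
For every $r$-admissible $f$ there is a hereditary class $\cC$ of $r$-uniform hypergraphs with
\[
h_\cC(n)=\Theta(f(n))\qquad\text{and}\qquad\lab_\cC(n)=\Theta\bigl(f(\lceil n^{1-1/r}\rceil)\bigr).
\]
If $f(k)/k$ is nondecreasing, then $\cC$ can be taken to be the age of a countable hypergraph.
\end{thm}
\begin{proof}
Choose $0<\eps\le1$ such that $f(k)\le k^{r-\eps}$ for large $k$, and put $\delta=\eps/(4r)$. Let $n$ be large, let $m$ be either $n$ or $\lceil n^{1-1/r}\rceil$, and put $p=f(m)/m^r\le n^{-\eps/2}$. There is an $r$-uniform \emph{host} on $[n]$ such that:
\begin{enumerate}
\item[(a)] it has at least $\frac p2\binom nr$ edges;
\item[(b)] every $k$-set spans at most $6pk^r+2k\log n$ edges;
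\item[(c)] every $k$-set with $k\le n^\delta$ spans at most $8k/\eps$ edges.
\end{enumerate}
Indeed, choose each edge independently with probability $p$. By \eqref{eq:chernoff}, a given $k$-set violates (b) or (c) with probability at most $2n^{-2k}$. So all three conditions hold with probability $1-o(1)$.

We select a family $\mathcal F_{n,m}$ of at most $2^{f(m)}$ spanning subhypergraphs of the host. For $m=n$, fix a set of $\Theta(f(n))$ edges of the host, of size at most $f(n)$, and take all its subsets.

For $m=\lceil n^{1-1/r}\rceil$, the host has $\Omega(nf(m))$ edges by (a). So we can choose an integer $L=\Theta(f(m))$ such that the host has more than $Ln$ edges and $2^{rL}+1\le2^{f(m)}$. Take $2^{rL}+1$ independent uniformly random spanning subhypergraphs. Each of them embeds in a given $r$-ary relation on $\{0,1\}^L$ with probability at most $1/2$, and there are $2^{2^{rL}}$ such relations. With positive probability, no relation contains them all. Let $\mathcal F_{n,m}$ be such a family.

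Let $\cC$ be the hereditary class generated by all the families $\mathcal F_{n,m}$. By construction, $h_\cC(n)=\Omega(f(n))$ and $\lab_\cC(n)=\Omega(f(\lceil n^{1-1/r}\rceil))$. By Theorem~\ref{thm:upper}, it remains to show that $h_\cC(k)=O(f(k))$.

Every member of $\cC_k$ has the form $A[\bar w]$ with $A\in\mathcal F_{n,m}$. If $k\le n^\delta$, it has $O(k)$ edges by (c), and there are $2^{O(k\log k)}$ such hypergraphs in all. Otherwise $n<k^{1/\delta}$, which leaves $2^{O(k\log k)}$ choices for $(n,m,\bar w)$. Fix one of them. If $k\ge m$, there are at most $2^{f(m)}\le2^{f(k)}$ choices for $A$. If $k<m$, then $pk^r\le f(k)$, so by (b) the host has $O(f(k))$ edges inside $\bar w$, and $A[\bar w]$ is given by a subset of them. Hence $h_\cC(k)=O(f(k))$.

Finally, let $f(k)/k$ be nondecreasing, and close $\cC$ under disjoint unions. A member on $[k]$ is given by one of at most $k^k$ partitions, with parts of sizes $k_j$, and by an old member on each part. Since $\sum_jf(k_j)\le f(k)$, the entropy is still $O(f(k))$.
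\end{proof}

Taking $r=2$ and $f(k)=k\log(2k)$, we obtain the announced answer for factorial classes.

\begin{cor}\label{cor:factorial}
Every factorial hereditary class of graphs has labels of $O(\sqrt n\log n)$ bits. Some such class, which is the age of a countable graph, requires $\Omega(\sqrt n\log n)$ bits.
\end{cor}

\section{Graphs with linear learning rate}\label{sec:linear}
By Theorem~\ref{thm:age}, the least unbounded PAC rate is the linear one, and it corresponds to the condition $\VC(\cC_k)=O(k)$ on the age. Such classes are factorial. We show that their labels are shorter than those of Corollary~\ref{cor:factorial} by a power of $n$.

\subsection{Labels below the square root}
Fix $C\ge1$ and a hereditary class $\cC$ of graphs with $\VC(\cC_k)\le Ck$ for all $k$. Implied constants may depend on $C$. Given $n$, put
\[
V=[n],\qquad t=\lceil10C\rceil,\qquad m=\lceil n^{t/(2t-1)}\rceil,\qquad b=\lceil m^{1-1/t}\rceil,\qquad M=200tm.
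\]
Fix $G\in\cC_n$. An \emph{example} is a pair of vertices together with its value in $G$. Let $\mathsf P$ be the predictor of Fact~\ref{fct:loo} for $\cC_n$. We extend it in two ways. On a pair that is among the examples, it returns the given value. It also returns $0$ on degenerate pairs $\{u,u\}$, and ignores them as examples.

A distribution $\mu$ on $V\times V$, with marginals $\mu_1$ and $\mu_2$, is \emph{spread} if $\mu(u,v)\le\frac mn\mu_1(u)$ for all $u,v$. Given such a $\mu$, put
\[
\nu(v)=\tfrac12\bigl(\mu_2(v)+1/n\bigr),\qquad w(u,v)=\mu(v\mid u)/\nu(v),
\]
where $\mu(\cdot\mid u)$ is taken to be uniform if $\mu_1(u)=0$. Then
\begin{equation}\label{eq:weights}
w(u,v)\le2m,\qquad\sum_v\nu(v)w(u,v)=1,\qquad\sum_u\mu_1(u)w(u,v)\le2.
\end{equation}

Suppose we are given $t$ sequences of vertices $(a_{ij})_j$, $i\in[t]$, called \emph{rows}. A \emph{star} $(x,\mathbf j)$ consists of a vertex $x$ and a position $j_i$ in each row. Its $t$ \emph{arms} are the pairs $\{x,a_{ij_i}\}$. The \emph{star process} on these rows is the random multiset that contains each star an independent Poisson number of times, with mean
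\[
\lambda_{x,\mathbf j}=t\,b^{1-t}\mu_1(x)\prod_{i=1}^tw(x,a_{ij_i}).
\]

The \emph{planted experiment} is the following. Draw $u$ from $\mu_1$. Draw $t$ rows of length $b$ with independent entries, the first entry of each row from $\mu(\cdot\mid u)$ and the others from $\nu$. Draw the star process on these rows. Give $\mathsf P$ all arms of the process and the pairs $\{u,a_{i1}\}$, $i<t$, as examples, and ask it about $\{u,a_{t1}\}$.

\begin{lem}\label{lem:planted}
In the planted experiment, $\mathsf P$ errs with probability at most $1/5$.
\end{lem}
\begin{proof}
Let $\eta$ be this probability. Consider instead $t$ rows of length $b$ with all entries drawn independently from $\nu$, and let $\Pi$ be their star process. By \eqref{eq:weights}, $\E|\Pi|=tb$. Counting arms with multiplicity, call an arm \emph{wrong} if $\mathsf P$ errs on it when given all the other arms. Degenerate and repeated arms are never wrong. The arms involve at most $tb+|\Pi|$ vertices, so by Fact~\ref{fct:loo} and heredity at most $C(tb+|\Pi|)$ of them are wrong. The expected number of wrong arms is therefore at most $2Ctb$.

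We compute this expectation in a second way. Let $\mathrm{err}(x,\mathbf j,i)$ indicate that $\mathsf P$ errs on the $i$th arm of $(x,\mathbf j)$ when given its other $t-1$ arms and all arms of $\Pi$. A Poisson variable $Y$ of mean $\lambda$ satisfies $\E[Yg(Y-1)]=\lambda\,\E g(Y)$. Applying this to the multiplicity of each star, conditionally on the rows, we find that the expected number of wrong arms is
\[
\sum_{\mathbf j,i}\ \sum_x\E\bigl[\lambda_{x,\mathbf j}\,\mathrm{err}(x,\mathbf j,i)\bigr].
\]
By symmetry, the inner sum is the same for all $tb^t$ choices of $(\mathbf j,i)$. Take $\mathbf j=(1,\dots,1)$ and $i=t$. The factor $w(x,a_{i'1})$ changes the law of $a_{i'1}$ from $\nu$ to $\mu(\cdot\mid x)$, so the inner sum equals $tb^{1-t}\eta$. Hence $t^2b\,\eta\le2Ctb$, and $\eta\le2C/t\le1/5$.
\end{proof}

We next divide the examples of this experiment between the two ends of the pair to be predicted. A \emph{weak labeling} gives each vertex a left part and a right part. A left part consists of integers $q_1,\dots,q_{t-1}\in[M]$ and a list of examples. A right part is a list of \emph{items}, each consisting of a tuple $(j_1,\dots,j_{t-1})\in[M+b]^{t-1}$ and $t$ examples.

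The \emph{vote} on an ordered pair $(u,v)$ is the output of $\mathsf P$ on $\{u,v\}$, given two sets of examples. These are the examples in the left part of $u$, and the examples in those items of $v$ that satisfy $q_i\le j_i<q_i+b$ for all $i<t$, where the $q_i$ are those of $u$. This rule depends on neither $G$ nor $\mu$.

\begin{lem}\label{lem:weak}
There is $B=O(m^{1-1/t})$ such that, for every spread $\mu$, some weak labeling with all lists of length at most $B$ votes wrongly on a set of $\mu$-measure at most $1/4$.
\end{lem}
\begin{proof}
Draw $t-1$ infinite rows and further vertices $a_{t2},\dots,a_{tb}$, all independently from $\nu$. For each $v\in V$, use $(v,a_{t2},\dots,a_{tb})$ as the last row. The means of the stars with $j_t\ge2$ do not depend on $v$. Draw these stars once, and call the result $\Pi^*$. For each $v$, draw independently the process $\Pi_v$ of stars with $j_t=1$.

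Each vertex $u$ scans each row $i<t$. Using fresh coins, it accepts position $j$ with probability $w(u,a_{ij})/(2m)$. Let $q_i$ be the first position it accepts, and call the $b$ positions starting at $q_i$ its \emph{window} in row $i$. By \eqref{eq:weights}, $\E q_i=2m$. The first entry of the window has law $\mu(\cdot\mid u)$, and the other entries are independent with law $\nu$.

The left part of $u$ records the $q_i$, the pairs $\{u,a_{iq_i}\}$, and the arms of the stars of $\Pi^*$ whose first $t-1$ positions lie in the windows of $u$. The right part of $v$ has one item for each star of $\Pi_v$ whose first $t-1$ positions are at most $M+b$. The item records these positions and the arms of the star.

Let $(u,v)$ have law $\mu$. The windows of $u$, the last row of $v$, and the stars of $\Pi^*\cup\Pi_v$ on them have exactly the law of the planted experiment. With probability at least $0.99$, all the $q_i$ are at most $M$. In that case, the vote on $(u,v)$ is the prediction made in the experiment.

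It remains to bound the lists. By \eqref{eq:weights}, the expected number of items of any $v$ is
\[
tb^{1-t}(M+b)^{t-1}\sum_x\mu_1(x)w(x,v)\le2t(1+M/b)^{t-1}=O(m^{1-1/t}).
\]
For $u$, condition on the first entries $y_1,\dots,y_{t-1}$ of its windows. The expected number of stars that it records is at most
\[
tb\sum_x\mu_1(x)\prod_{i<t}\Bigl(1+\frac{w(x,y_i)}b\Bigr)\le tb+2t^2\Bigl(1+\frac{2m}b\Bigr)^{t-2}=O(m^{1-1/t}).
\]
Here we used \eqref{eq:weights} and the inequality $\prod_{i<t}(1+z_i)\le1+(1+z)^{t-2}\sum_{i<t}z_i$, valid for $0\le z_i\le z$.

By Markov's inequality, we can choose $B=O(m^{1-1/t})$ so that each list is longer than $B$ with probability at most $0.01$. If a part has too long a list, or has some $q_i>M$, replace it by a fixed part with an empty list. The expected error under $\mu$ is at most $1/5+0.03<1/4$, so some outcome is as required.
\end{proof}

\begin{thm}\label{thm:linear}
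Let $\cC$ be a hereditary class of graphs with $\VC(\cC_k)\le Ck$ for all $k$, where $C\ge1$. Then
\[
\lab_\cC(n)=O\bigl(n^{1/2-1/(42C)}\bigr).
\]
\end{thm}
\begin{proof}
Fix $G\in\cC_n$. The spread distributions form a polytope, and there are finitely many weak labelings with lists of length at most $B$. By Lemma~\ref{lem:weak} and the minimax theorem, there is a random such labeling whose expected error is at most $1/4$ under every spread distribution.

Call $(u,v)$ \emph{bad} if the vote on it is wrong with probability greater than $1/4$. For each $u$, fewer than $n/m$ pairs $(u,v)$ are bad, since otherwise the uniform distribution on them would be spread. By Hoeffding's inequality, there are $O(\log n)$ weak labelings whose majority vote is right on every pair that is not bad.

The label of $u$ contains the number $u$, its parts in these labelings, and the list of all $v$ such that the majority is wrong on $(u,v)$. Two labels determine adjacency. The length of a label is
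\[
O\bigl(B\log^2n+(n/m)\log n\bigr)=O\bigl(n^{1/2-1/(4t-2)}\log^2n\bigr),
\]
and $4t-2<42C$.
\end{proof}

A \emph{semialgebraic class} is given by a symmetric relation on $\mathbb R^d$ that is a Boolean function of the signs of $s$ polynomials of degree at most $D$. Its members are the graphs whose vertices can be mapped to $\mathbb R^d$ so that two vertices are adjacent exactly when their images are related.

\begin{cor}\label{cor:semi}
Every semialgebraic class has labels of $O(n^{1/2-\delta})$ bits, where $1/\delta=O(d\log(2Ds))$.
\end{cor}
\begin{proof}
We use the usual sign-pattern count. For $q\ge N\ge2$, any $q$ polynomials of degree at most $D$ in $N$ real variables have at most $(50Dq/N)^N$ sign patterns \cite[Theorem 6.2.1]{Matousek}. Suppose that $\cC_k$ shatters $F$, where $k\ge2$ and $|F|\ge dk$. Then $2^{|F|}\le(50Ds|F|/(dk))^{dk}$, so $|F|=O(dk\log(2Ds))$. Now apply Theorem~\ref{thm:linear}.
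\end{proof}

\subsection{The saving is optimal}
\begin{thm}\label{thm:linearlower}
For every $0<\delta\le1/4$ there is a countable graph whose age $\cC$ satisfies $\VC(\cC_k)\le ck/\delta$ for all $k$, and $\lab_\cC(n)=\Omega(n^{1/2-\delta})$. Here $c$ is an absolute constant.
\end{thm}
\begin{proof}
Let $n$ be large. Put $p=n^{-1/2-\delta}$ and $D=\lceil2/\delta\rceil$, so that $(np^2)^D\le n^{-4}$. A \emph{$k$-map} is an injection from a $k$-subset of $[n]$ to $[n]$, and it acts on the pairs inside its domain. Call a graph on $[n]$ \emph{good} if:
\begin{enumerate}
\item[(a)] it has at least $pn^2/4$ edges;
\item[(b)] for $1\le k\le pn$, every $k$-set spans fewer than $Dk$ edges;
\item[(c)] for $k\ge1$, every $k$-map $\sigma$ sends fewer than $3Dk$ edges $x$ to edges $\sigma x\ne x$.
\end{enumerate}
In $G(n,p)$, condition (b) fails at $k$ with probability at most $n^k(ekp/D)^{Dk}\le n^{-3k}$. If (c) fails at $k$, we can greedily choose $Dk$ of the offending edges so that the $2Dk$ pairs $x,\sigma x$ are all distinct. The probability of this is at most
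\begin{equation}\label{eq:rigid}
n^{2k}\binom{k^2}{Dk}p^{2Dk}\le n^{2k}(np^2)^{Dk}\le n^{-2k}.
\end{equation}
So $G(n,p)$ is good with probability at least $1/2$.

Let $L=\lfloor pn/8\rfloor$, and take $2^{2L}+2$ independent samples of $G(n,p)$ conditioned on being good. By (a), each outcome of a sample has probability at most $2^{1-pn^2/4}$. So a sample embeds in a given binary relation on $\{0,1\}^L$ with probability at most $1/2$. With probability at least $3/4$, none of the $2^{2^{2L}}$ relations contains all the samples. We also require:
\begin{enumerate}
\item[(d)] for $k>pn$, no $k$-map sends $Dk$ edges of one sample to edges of another.
\end{enumerate}
By the estimate \eqref{eq:rigid}, this fails with probability at most $4(2^{2L}+2)^2\sum_{k>pn}n^{-2k}=o(1)$. For every large $n$, fix samples that satisfy both requirements. Let $\cD$ be the hereditary class they generate. Then $\lab_\cD(n)>L$.

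We claim that $\VC(\cD_k)=O(Dk)$, with an absolute implied constant. Let $\cD_k$ shatter a set $F$ of size $s$. We may assume that $s\ge10Dk$ and that $10$ divides $s$. Consider the subsets $E\subseteq F$ of size $0.9s$, of which there are at least $10^{0.1s}$. Each is the set of pairs in $F$ that some injection $\varphi\colon[k]\to[n]$ sends to edges of some sample on $[n]$. By (b) we have $k>pn$, and so $n<k^4$.

Fix $n$ and one such pair $(E_0,\varphi_0)$, and let $(E,\varphi)$ be another with the same $n$. Since $|E\cap E_0|\ge0.8s$, condition (d) applied to $\varphi\varphi_0^{-1}$ shows that both use the same sample. Let $X=\{x:\varphi(x)=\varphi_0(x)\}$. The sets $E$ and $E_0$ agree on the pairs inside $X$. Among the other pairs of $E\cap E_0$, fewer than $3Dk$ have different images under $\varphi$ and $\varphi_0$, by (c). The rest have their two ends swapped, so they form a matching. Thus $E$ is determined by $X$, by at most $4Dk$ pairs, and by $E\smallsetminus E_0$. We obtain
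\[
10^{0.1s}\le k^4\,2^k\binom s{\le4Dk}\,2^{0.1s},
\]
and Fact~\ref{fct:basic} gives $s=O(Dk)$.

So $\VC(\cD_k)\le Ck$ for all $k$, for some integer $C=O(D)$. Let $\cC$ be the closure of $\cD$ under disjoint unions, which is an age. Suppose that $\cC_k$ shatters a set $F$ of size $s$. The edges that a member of $\cC_k$ has in $F$ are determined by a spanning forest of these edges, together with the trace of a member of $\cD$ on each component of the forest. If the components have $k_j$ vertices and span $s_j$ pairs of $F$, the number of such traces is at most $\prod_j\binom{s_j}{\le Ck_j}\le\binom s{\le Ck}$. Hence $2^s\le\binom s{\le k}\binom s{\le Ck}$, and $s=O(Ck)$.
\end{proof}

\section{Conclusions and future work}
The learning rate proposed in \cite{CDSS} takes a continuum of values, and it bounds from both sides the length of the labels needed to present the finite parts of a graph. Prediction also gives the worst-case label length at each speed, up to a constant factor. Within the factorial classes the rate carries information that the order of the entropy does not, since a linear rate lowers the exponent below $1/2$.

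Three questions remain open. First, our decoders are obtained by probabilistic and minimax arguments, and we do not know when the same label lengths can be reached with efficient decoding. Second, the classes in our lower bounds are random, so these bounds do not exclude much shorter labels for semialgebraic graphs. Third, Theorem~\ref{thm:rates} assumes that $f(k)/k$ is nondecreasing, and it proves its inequality necessary only for PAC rates. We do not know whether every finite, unbounded online rate satisfies it.

\end{document}
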